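\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\mathcal{S}_{\lambda}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sq}{\sigma_{q-\beta,\min}}
\newcommand{\tsq}{\tilde{\sigma}_{q-\beta,\min}}
\newcommand{\xmin}{|\hat{x}|_{\min}}

\title{A Short Convergence Proof of Quantile-based Random Sparse Kaczmarz for Corrupted and Noisy Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile-based randomized sparse Kaczmarz method recovers a sparse vector from linear measurements that are noisy and partly corrupted. Its convergence theorem, due to Zhang, Wang and Zhang, was derived from the theory of Bregman projections and the convergence theory of the randomized sparse Kaczmarz method. We give a short, self-contained proof that needs neither. Two elementary inequalities for soft shrinkage reduce each iteration to an ordinary Kaczmarz step, and the exact step is handled by comparison with the inexact one. The resulting constants are at least as good as the original ones, and the tolerated fraction of corruptions no longer depends on the shrinkage parameter or on the solution. The same argument covers the averaged block variant.
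\end{abstract}

\section{Introduction}

Kaczmarz-type methods solve a linear system by using one equation, or a few, in each update. In applications, most measurements carry a small error and some may be entirely wrong. A standard model for such data is
\begin{equation}\label{eq:system}
Ax=b,\qquad b=\tilde b+b^c+r,\qquad \tilde b=A\hat x,
\end{equation}
where $A\in\R^{m\times n}$ is known, $\hat x\neq0$ is the vector to be recovered, $r$ is noise, and the corruption $b^c$ has at most $\beta m$ nonzero entries, of any size.

Zhang, Wang and Zhang \cite{zwz} introduced the Quantile-RaSK method for this problem. It samples among the $qm$ equations with the smallest absolute residuals and promotes sparsity by soft shrinkage. Their main theorem \cite[Theorem~1]{zwz} says that the expected Bregman distance to $\hat x$ contracts linearly up to an additive error, for both the inexact and the exact step. The proof applies the convergence theorem of Sch\"opfer and Lorenz \cite{sl} to the accepted uncorrupted equations, and treats the corrupted ones by a second argument. One may ask how much of this theory is needed.

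In this paper we prove the theorem from first principles. The key observation is that its hypothesis already makes every submatrix with $(q-\beta)m$ rows injective. Hence there is no need for an error bound that links the Bregman distance to the residual of a subsystem. It is enough to compare the Bregman distance with $\|x-\hat x\|^2$. This comparison does not involve $A$ and can be made one coordinate at a time. What remains is a Euclidean computation.

\subsection{Notations}
Throughout, the rows $a_i^T$ of $A$ have unit norm, $0\le\beta<q<1-\beta$, and, as in \cite{zwz}, $\beta m$ and $qm$ are integers. We write $\|\cdot\|$ for the Euclidean norm and put $\|A\|_{1,2}=(\sum_i\|a_i\|_1^2)^{1/2}$. For an index set $I$, the vector $y_I$ agrees with $y$ on $I$ and is zero elsewhere. The $q$-quantile of $m$ numbers is the mean of the $qm$-th and $(qm+1)$-th smallest of them. For $\lambda\geq0$, the soft shrinkage $\Sh(y)=\max\{|y|-\lambda,0\}\operatorname{sign}(y)$ acts entrywise. With $\xmin=\min\{|\hat x_j|:\hat x_j\ne0\}$, we abbreviate
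\[
\alpha=\frac{\xmin}{\xmin+2\lambda}\in(0,1],\qquad
\theta=\sqrt{\frac{\beta}{1-\beta-q}},\qquad
\delta=\|r\|_\infty .
\]

\subsection{Related work}
\subsubsection{Randomized sparse Kaczmarz}
Strohmer and Vershynin \cite{sv} proved linear convergence of the randomized Kaczmarz method. The sparse variant was developed through Bregman projections in \cite{lsw}, and its randomized form (RaSK) was analyzed in \cite{sl}. That analysis rests on an error bound \cite[Lemma~3.1]{sl}, valid for matrices of any rank, which goes back to the restricted strong convexity estimate of Lai and Yin \cite{ly}. The constant $\alpha$ comes from there. The recent momentum variant of Quantile-RaSK in \cite{zzwz} relies on the same error bound. We need only its special case $A=I$, which we prove directly.

\subsubsection{Block sparse Kaczmarz}
Averaged block steps with extrapolated stepsizes were studied by Necoara \cite{necoara} for $\lambda=0$ and by Tondji and Lorenz \cite{tl} for $\lambda>0$. They were combined with quantiles in \cite{cjnr} for $\lambda=0$. The sparse counterpart, Quantile-RaSKA, is the second method of \cite{zwz}.

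\subsubsection{Quantile randomized sparse Kaczmarz}
Quantile-based row selection is due to Haddock, Needell, Rebrova and Swartworth \cite{hnrs}. Steinerberger \cite{st} gave a deterministic convergence condition, and noise was included in \cite{jn,bm,sr}. All these works concern $\lambda=0$, and the Euclidean part of our proof follows them. In particular, Lemma~\ref{lem:quantile} is \cite[Lemma~1]{st} when $r=0$, and its noisy form appears in Shvaiko and Rebrova \cite[Lemma~1]{sr}. The Cauchy--Schwarz estimate for the corrupted rows is from \cite{st}, and direct summation over the accepted rows is also used in \cite{sr}. For $\lambda>0$, the only earlier proof of \cite[Theorem~1]{zwz} that we know is the original one.

\subsection{Contribution and organization}
This paper contributes the following:
\begin{itemize}
\item a self-contained proof of \cite[Theorem~1]{zwz} for both steps, without the convergence theorem of RaSK, the error bound for general matrices, or auxiliary points on corrupted hyperplanes;
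\item as a by-product, better constants and a convergence condition that involves neither $\lambda$ nor $\hat x$;
\item short derivations of the noiseless and block results \cite[Theorems~2--4]{zwz} from the same two lemmas.
\end{itemize}

Section~2 states the two shrinkage inequalities. Section~3 treats Quantile-RaSK, Section~4 treats its block version, and Section~5 concludes. All proofs are given in the Appendix, and none of them uses a result from the references.

\section{Preliminaries}
\subsection{Bregman distance}
Let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$, with Fenchel conjugate $f^*$. Given $x^*\in\R^n$, put $x=\Sh(x^*)$ and $y=x^*-x$. Then $y$ is the point of the cube $[-\lambda,\lambda]^n$ nearest to $x^*$, and $y_j=\lambda\operatorname{sign}(x_j)$ whenever $x_j\neq0$. Thus $x^*\in\partial f(x)$, and
\[
f^*(x^*)=\langle x^*,x\rangle-f(x)=\tfrac12\|\Sh(x^*)\|^2,\qquad \nabla f^*=\Sh .
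\]
We write $D(x^*)$ for the Bregman distance $D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\langle x^*,\hat x-x\rangle$. Substitution gives its two usual expressions,
\begin{align}
D(x^*)&=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)\label{eq:dual}\\
&=\tfrac12\|x-\hat x\|^2+\sum_{j=1}^n\bigl(\lambda|\hat x_j|-y_j\hat x_j\bigr).\label{eq:primal}
\end{align}

\begin{lemma}\label{lem:shrink}
Let $x^*,v\in\R^n$ and $e=\Sh(x^*)-\hat x$. Then\\
(a) $\frac12\|e\|^2\le D(x^*)\le\frac1\alpha\|e\|^2$;\\
(b) $D(x^*-v)-D(x^*)\le\frac12\|v\|^2-\langle v,e\rangle$.
\end{lemma}

The upper bound in (a) is the case $A=I$ of \cite[Lemma~3.1]{sl}, and (b) is the standard descent inequality for $f^*$. The right-hand side of (b) equals $\frac12\|e-v\|^2-\frac12\|e\|^2$. This is the change in half the squared error that the same step would produce without shrinkage.

\subsection{Minimum singular value constants}
Let $\smax$ be the largest singular value of $A$. Following \cite{zwz}, set $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$ and
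\[
\sq=\min_{|I|=(q-\beta)m}\sigma_{\min}(A_I),\qquad
\tsq=\min_{|I|=(q-\beta)m,\ J\neq\emptyset}\sigma_{\min}(A_{I,J}).
\]
Here $A_I$ keeps the rows in $I$, and $A_{I,J}$ keeps only the columns of $A_I$ in $J$. Taking $J=\{1,\dots,n\}$ shows that $\tsq\le\sq$.

\section{The Quantile-RaSK method}
In this section we recall the method and the bounds of \cite{zwz}, and then state the theorem that contains them.

\subsection{The method}
\begin{algorithm}[H]
\caption{Quantile-RaSK \cite{zwz}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $A$, $b$, $\lambda$, $q$, and $x_0=x_0^*=0$
\For{$k=0,1,2,\dots$}
\State let $Q_k$ be the $q$-quantile of $|\langle a_i,x_k\rangle-b_i|$, $1\le i\le m$
\State let $B_k$ consist of $qm$ indices with $|\langle a_i,x_k\rangle-b_i|\le Q_k$
\State draw $i$ uniformly from $B_k$
\State \textbf{inexact step:} $t_k=\langle a_i,x_k\rangle-b_i$, \textbf{or}
\State \textbf{exact step:} $t_k\in\arg\min_{t\in\R}\{f^*(x_k^*-ta_i)+tb_i\}$
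\State $x_{k+1}^*=x_k^*-t_ka_i$ and $x_{k+1}=\Sh(x_{k+1}^*)$
\EndFor
\end{algorithmic}
\end{algorithm}

The set $B_k$ is unique unless there are ties at $Q_k$. In that case any choice is allowed, including a random one, so uniform sampling among all rows with absolute residual at most $Q_k$ is also covered. We write $D_k=D(x_k^*)=D_f^{x_k^*}(x_k,\hat x)$.

\subsection{Quantile-RaSK for corrupted and noisy linear systems}
With the abbreviations
\[
\kappa=\frac{\sqrt{\beta(1-\beta)}}{1-\beta-q},\qquad
H=\kappa(1+\kappa)\sqrt{(1-\beta)m}\;\smax,
\]
the two constants in \cite[Theorem~1]{zwz} are
\begin{equation}\label{eq:C}
\begin{aligned}
C_1&=\frac1{qm}\left(\frac{\alpha(q-\beta)}{2q}\tsq^2-(2\kappa+\kappa^2)\smax^2-\frac{2H}{\sqrt n}\right),\\
C_2&=\frac12+\frac{H\sqrt n}{qm}+\frac{(1-\beta)\kappa^2}{2q}.
\end{aligned}
\end{equation}
That theorem assumes that $A$ has full rank, together with an inequality which is exactly $C_1>0$. For the inexact step it asserts
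\[
\E D_{k+1}\le(1-C_1)\E D_k+C_2\delta^2 .
\]
For the exact step it asserts the same bound with
$\frac{2}{\sqrt{qm}}\delta\|A\|_{1,2}+\frac{2\lambda}{qm}\|b-\tilde b\|\,\|A\|_{1,2}$
added on the right.

Besides Lemma~\ref{lem:shrink}, we use only the following bound on the quantile.

\begin{lemma}[\cite{st,sr}]\label{lem:quantile}
For any $x_k\in\R^n$,
\[
Q_k\le\frac{\smax\|x_k-\hat x\|}{\sqrt{(1-\beta-q)m}}+\delta .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}[corrupted and noisy case]\label{th:main}
Put
\[
\Gamma=\sq^2-(2\theta+\theta^2)\smax^2,\qquad g=(1+\theta)\sqrt{\beta m}\;\smax .
\]
Let $\tau>0$ satisfy $\tau g<\Gamma$, and set
\[
K_1=\frac{\alpha(\Gamma-\tau g)}{2qm},\qquad K_2=\frac12+\frac{g}{2\tau qm}.
\]
Then the following hold for Algorithm~\ref{alg} applied to \eqref{eq:system}.\\
(a) With the inexact step,
\[
\E D_{k+1}\le(1-K_1)\E D_k+K_2\delta^2 .
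\]
(b) With the exact step,
\[
\E D_{k+1}\le(1-K_1)\E D_k+K_2\delta^2+\frac{2\lambda}{qm}\|b-\tilde b\|\,\|A\|_{1,2}.
\]
(c) Whenever $C_1>0$, the choice $\tau=1/\sqrt n$ satisfies $\tau g<\Gamma$ and gives $K_1\ge C_1$ and $K_2\le C_2$. Hence both assertions of \cite[Theorem~1]{zwz} hold, the second one even without the term $\frac{2}{\sqrt{qm}}\delta\|A\|_{1,2}$.
\end{theorem}

When $r=0$, we may let $\tau\to0$ in Theorem~\ref{th:main}, which gives the next statement.

\begin{theorem}[corrupted case]\label{th:noiseless}
If $r=0$ and $\Gamma>0$, then the bounds (a) and (b) of Theorem~\ref{th:main} hold with $K_1=\alpha\Gamma/(2qm)$ and without the term $K_2\delta^2$.
\end{theorem}

This contains \cite[Theorem~2]{zwz}, which asserts the same bounds with $K_1$ replaced by
\[
\frac1{qm}\left(\frac{\alpha(q-\beta)}{2q}\tsq^2-(2\theta+\theta^2)\smax^2\right)\le\frac{\alpha\Gamma}{2qm},
\]
provided that the left-hand side is positive.

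\begin{remark}
A suitable $\tau$ exists as soon as $\Gamma>0$. This condition involves only $A$, $q$ and $\beta$, and it follows from Steinerberger's condition \cite{st} for $\lambda=0$. By contrast, $C_1>0$ forces $\sqrt\beta\le\kappa<\alpha/4$, which is restrictive when $\hat x$ has a small nonzero entry. The gain comes from combining all Euclidean terms first and passing to the Bregman distance only once.
\end{remark}

\begin{remark}
Nothing is lost by using the injectivity of the submatrices $A_I$. The bounds with the constants \eqref{eq:C} would be false if $\tsq$ were defined through nonzero singular values only. To see this, take $A=I_m$ with $m$ even, $q=\frac12$, $\beta=\frac1m$ and $r=0$. Let $\hat x$ be $0$ on the first half of the coordinates and $1$ on the second half, and corrupt $b_m$ to $2$. The modified constant would equal $1$, so $C_1>0$ for large $m$. Yet only the first half of the rows is accepted, and the iterates stay at $0$.
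\end{remark}

\section{The Quantile-RaSK method with block accelerations}
\subsection{The Quantile-RaSKA method}
With a constant stepsize $w>0$, Quantile-RaSKA \cite{zwz} averages the inexact steps of all accepted rows:
\begin{equation}\label{eq:block}
x_{k+1}^*=x_k^*-\frac{w}{qm}\sum_{i\in B_k}(\langle a_i,x_k\rangle-b_i)a_i,\qquad x_{k+1}=\Sh(x_{k+1}^*).
\end{equation}
As in the analysis in \cite{zwz}, the block has $qm$ rows.

\subsection{Quantile-RaSKA for corrupted and noisy linear systems}
Lemma~\ref{lem:shrink} allows an arbitrary step $v$, so no further tool is required.

\begin{theorem}[corrupted and noisy case]\label{th:block}
For $\tau>0$, put
\[
M_1=\frac{w}{qm}\bigl(\sq^2-\theta\smax^2\bigr)-\frac{\tau w\smax}{2\sqrt{qm}}-\frac{w^2(1+\theta)^2\smax^4}{q^2m^2},
\qquad
M_2=\frac{w\smax}{2\tau\sqrt{qm}}+\frac{w^2\smax^2}{qm}.
\]
If $M_1>0$, then the iterates \eqref{eq:block} satisfy
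\[
D_{k+1}\le(1-\alpha M_1)D_k+M_2\delta^2 .
\]
If $r=0$, the same holds with $\tau=0$ in $M_1$ and without the last term.
\end{theorem}

\begin{remark}
Theorems~3 and~4 of \cite{zwz} involve a further constant $\tilde\sigma_{\min}\le\smax$. The first is stated through unspecified constants $c_1,\dots,c_6$ that depend on $q$ and $\beta$. Take $\tau=1/\sqrt n$, $c_1=1/q$, and any
\[
c_2\ge\theta/q,\quad c_3\ge(1+\theta)^2/q^2,\quad c_4\ge1/\sqrt q,\quad c_5\ge0,\quad c_6\ge1/q.
\]
In the notation of that theorem,
\[
c_1^*w-c_2^*w^2\le\alpha M_1\tilde\sigma_{\min}^2/\smax^2,\qquad c_3^*w+c_4^*w^2\ge M_2 .
\]
So its upper bound on $D_{k+1}$ follows under its requirement $c_1^*w-c_2^*w^2>0$. The contraction factor in \cite[Theorem~4]{zwz} is $1-\alpha M_1\tilde\sigma_{\min}^2/\smax^2$ with $\tau=0$, so that theorem follows as well.
\end{remark}

\section{Conclusion}
The convergence theorems for Quantile-RaSK and Quantile-RaSKA follow from two inequalities for soft shrinkage and a pigeonhole bound on the quantile. Sparsity and corruption are treated separately, and for this reason the shrinkage parameter affects the rate but not the tolerated fraction of corruptions. As in \cite{zwz}, the bound for the exact step contains a term that does not vanish with the noise. It would be interesting to know when this term can be removed.

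\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $x=\Sh(x^*)$ and $y=x^*-x$.

(a) The $j$-th summand in \eqref{eq:primal} lies in $[0,2\lambda|\hat x_j|]$, and it vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise $|e_j|\ge|\hat x_j|\ge\xmin$, so the summand is at most $2\lambda e_j^2/\xmin$. Therefore
\[
\frac12\|e\|^2\le D(x^*)\le\Bigl(\frac12+\frac{2\lambda}{\xmin}\Bigr)\|e\|^2\le\frac1\alpha\|e\|^2 .
\]

(b) The number $\|\Sh(x^*-v)\|$ is the distance from $x^*-v$ to $[-\lambda,\lambda]^n$, so it is at most $\|x^*-v-y\|=\|x-v\|$. By \eqref{eq:dual},
\[
D(x^*-v)-D(x^*)\le\tfrac12\|x-v\|^2-\tfrac12\|x\|^2+\langle v,\hat x\rangle=\tfrac12\|v\|^2-\langle v,e\rangle .\qedhere
\]
\end{proof}

In the remaining proofs we fix $x_k^*$ and $B=B_k$, and write
\[
e=x_k-\hat x,\qquad u=Ae,\qquad \rho=Ax_k-b .
\]
Thus $\rho_i=u_i-r_i$ on every uncorrupted row. Let $S=B\cap\operatorname{supp}(b^c)$ and $G=B\setminus S$. Then $|S|\le\beta m$ and $|G|\ge(q-\beta)m$, and the definitions of the singular value constants give
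\begin{equation}\label{eq:sv}
\sq\|e\|\le\|u_G\|\le\|u\|\le\smax\|e\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
At least $(1-q)m$ rows have $|\rho_j|\ge Q_k$, and at least $(1-\beta-q)m$ of them are uncorrupted. One of the latter has $|u_j|\le\|u\|/\sqrt{(1-\beta-q)m}$. For this row, $Q_k\le|\rho_j|\le|u_j|+\delta$. Now apply \eqref{eq:sv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Lemma~\ref{lem:shrink}(b) with $v=\rho_ia_i$ gives
\[
2\bigl(D(x_k^*-\rho_ia_i)-D_k\bigr)\le\rho_i^2-2\rho_iu_i .
\]
For $i\in G$, the right-hand side equals $r_i^2-u_i^2$. On $S$, Lemma~\ref{lem:quantile} gives
\[
\|\rho_S\|\le\sqrt{|S|}\,Q_k\le\theta\smax\|e\|+\sqrt{|S|}\,\delta .
\]
We sum over $B$, using the Cauchy--Schwarz inequality on $S$, the bounds \eqref{eq:sv}, and $|G|+|S|=qm$:
\begin{align*}
\sum_{i\in B}(\rho_i^2-2\rho_iu_i)
&\le|G|\delta^2-\sq^2\|e\|^2+\|\rho_S\|\bigl(\|\rho_S\|+2\smax\|e\|\bigr)\\
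&\le-\Gamma\|e\|^2+2g\|e\|\delta+qm\,\delta^2\\
&\le-(\Gamma-\tau g)\|e\|^2+(qm+g/\tau)\delta^2 .
\end{align*}
Since $\Gamma-\tau g>0$ and $\|e\|^2\ge\alpha D_k$ by Lemma~\ref{lem:shrink}(a), division by $2qm$ yields
\begin{equation}\label{eq:avg}
\frac1{qm}\sum_{i\in B}D(x_k^*-\rho_ia_i)\le(1-K_1)D_k+K_2\delta^2 .
\end{equation}
This holds for every $x_k^*$. For the inexact step, the left-hand side is the conditional expectation of $D_{k+1}$, and (a) follows.

(b) Let $i$ be the sampled index. By \eqref{eq:dual}, the function minimized by $t_k$ equals $D(x_k^*-ta_i)+t(b_i-\tilde b_i)$ up to a constant. Comparing its values at $t_k$ and $\rho_i$, we get
\[
D_{k+1}\le D(x_k^*-\rho_ia_i)+(\rho_i-t_k)(b_i-\tilde b_i).
\]
Its derivative vanishes at $t_k$, which means $b_i=\langle a_i,x_{k+1}\rangle$. Hence $\rho_i=\langle a_i,x_k-x_{k+1}\rangle$, while $t_k=\langle a_i,x_k^*-x_{k+1}^*\rangle$. As in \cite{sl,zwz}, we use that shrinkage moves each coordinate by at most $\lambda$:
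\[
|\rho_i-t_k|=\bigl|\langle a_i,(x_{k+1}^*-x_{k+1})-(x_k^*-x_k)\rangle\bigr|\le2\lambda\|a_i\|_1 .
\]
Now average over $i\in B$, apply \eqref{eq:avg} and $\sum_{i\in B}\|a_i\|_1|b_i-\tilde b_i|\le\|A\|_{1,2}\|b-\tilde b\|$, and take expectations.

(c) Let $L=(1-\beta)/(1-\beta-q)\ge1$. Then $\kappa=\theta\sqrt L\ge\theta$ and $H=L(1+\kappa)\sqrt{\beta m}\,\smax\ge g$. For $\tau=1/\sqrt n$,
\[
K_1=\frac1{qm}\left(\frac\alpha2\sq^2-\frac\alpha2(2\theta+\theta^2)\smax^2-\frac{\alpha g}{2\sqrt n}\right),\qquad
K_2=\frac12+\frac{g\sqrt n}{2qm}.
\]
Since $\alpha\le1$ and $\tsq\le\sq$, a term-by-term comparison with \eqref{eq:C} gives $K_1\ge C_1$ and $K_2\le C_2$. In particular, $C_1>0$ implies $K_1>0$, that is, $\tau g<\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Write $\rho_B=u_G+z$ with $z=\rho_S-r_G$. The entries of $z$ are bounded in absolute value by $\delta$ on $G$ and by $Q_k$ on $S$. Lemma~\ref{lem:quantile} and the triangle inequality therefore give
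\[
\|z\|\le\theta\smax\|e\|+\sqrt{qm}\,\delta .
\]
The update is $x_{k+1}^*=x_k^*-v$ with $v=\frac{w}{qm}A^T(u_G+z)$. By \eqref{eq:sv},
\begin{align*}
\langle v,e\rangle&=\frac{w}{qm}\bigl(\|u_G\|^2+\langle z,u\rangle\bigr)
\ge\frac{w}{qm}\bigl(\sq^2-\theta\smax^2\bigr)\|e\|^2-\frac{w\smax}{\sqrt{qm}}\|e\|\delta,\\
\frac12\|v\|^2&\le\frac{w^2\smax^2}{2q^2m^2}\bigl((1+\theta)\smax\|e\|+\sqrt{qm}\,\delta\bigr)^2
\le\frac{w^2(1+\theta)^2\smax^4}{q^2m^2}\|e\|^2+\frac{w^2\smax^2}{qm}\delta^2 .
\end{align*}
Lemma~\ref{lem:shrink}(b) and $2\|e\|\delta\le\tau\|e\|^2+\delta^2/\tau$ now yield
\[
D_{k+1}\le D_k-M_1\|e\|^2+M_2\delta^2 ,
\]
and $\|e\|^2\ge\alpha D_k$ finishes the proof. If $r=0$, there is no mixed term to split, so the terms containing $\tau$ do not arise.
\end{proof}

\begin{thebibliography}{99}

\bibitem{zwz}
Zhang, L., Wang, H., Zhang, H.: Quantile-based random sparse Kaczmarz for corrupted and noisy linear systems. arXiv:2206.07356 (2022)

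\bibitem{sl}
Sch\"opfer, F., Lorenz, D.A.: Linear convergence of the randomized sparse Kaczmarz method. Mathematical Programming \textbf{173}(1), 509--536 (2019)

\bibitem{sv}
Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. Journal of Fourier Analysis and Applications \textbf{15}(2), 262--278 (2009)

\bibitem{lsw}
Lorenz, D.A., Sch\"opfer, F., Wenger, S.: The linearized Bregman method via split feasibility problems: analysis and generalizations. SIAM Journal on Imaging Sciences \textbf{7}(2), 1237--1262 (2014)

\bibitem{ly}
Lai, M.-J., Yin, W.: Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. arXiv:1201.4615 (2012)

\bibitem{zzwz}
Zhang, L., Zeng, J., Wang, H., Zhang, H.: Adaptive momentum via minimal dual function for accelerating randomized sparse Kaczmarz. arXiv:2603.29276 (2026)

\bibitem{necoara}
Necoara, I.: Faster randomized block Kaczmarz algorithms. SIAM Journal on Matrix Analysis and Applications \textbf{40}(4), 1425--1452 (2019)

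\bibitem{tl}
Tondji, L., Lorenz, D.A.: Faster randomized block sparse Kaczmarz by averaging. Numerical Algorithms \textbf{93}(4), 1417--1451 (2023)

\bibitem{cjnr}
Cheng, L., Jarman, B., Needell, D., Rebrova, E.: On block accelerations of quantile randomized Kaczmarz for corrupted systems of linear equations. Inverse Problems \textbf{39}(2), 024002 (2022)

\bibitem{hnrs}
Haddock, J., Needell, D., Rebrova, E., Swartworth, W.: Quantile-based iterative methods for corrupted systems of linear equations. SIAM Journal on Matrix Analysis and Applications \textbf{43}(2), 605--637 (2022)

\bibitem{st}
Steinerberger, S.: Quantile-based random Kaczmarz for corrupted linear systems of equations. Information and Inference \textbf{12}(1), 448--465 (2023)

\bibitem{jn}
Jarman, B., Needell, D.: QuantileRK: solving large-scale linear systems with corrupted, noisy data. In: 55th Asilomar Conference on Signals, Systems, and Computers, pp. 1312--1316 (2021)

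\bibitem{bm}
Battaglia, E., Ma, A.: Quantile-RK and double quantile-RK error horizon analysis. arXiv:2505.00258 (2025)

\bibitem{sr}
Shvaiko, S., Rebrova, E.: Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926 (2026)

\end{thebibliography}

\end{document}
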